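# Global fluctuation formulas and the criterion for infinite density in log-gas systems with a fixed confining potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** The log-gas at inverse temperature $\beta>0$ is considered on the line or half line. The potential $V$ is continuous and independent of the particle number, and $e^{-\beta V}$ has finite moments. It is proved that the density becomes infinite if the polynomials are dense in $L^\beta(e^{-\beta V}dx)$, and stays locally bounded otherwise. For piecewise $C^1$ potentials the same condition is necessary and sufficient for the universal variance formula predicted by macroscopic electrostatics, and the fluctuations are then Gaussian. For $V=|x|^\alpha$ the condition is $\alpha\ge1$ on the line and $\alpha\ge\frac12$ on the half line, at every $\beta$. A smooth potential is also constructed for which the formula holds above a critical temperature and fails below it. The main tool is a fluctuation bound valid for all $\beta$ and all one-body weights.

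## 1. Introduction

The probability density function proportional to

$$\prod_{j=1}^N e^{-\beta V(x_j)}\prod_{1\le j<k\le N}|x_k-x_j|^\beta ,\qquad x_j\in J, \tag{1.1}$$

describes $N$ logarithmically repelling charges on an interval $J$. At $\beta=1,2,4$ it also describes the eigenvalues of an invariant random matrix ensemble. We allow any $\beta>0$, and treat together the cases

$$J=\mathbf R,\quad(0,\infty),\quad(-1,1),\qquad\text{with}\qquad R(x,y)=1,\quad \frac{x+y}2,\quad 1-xy$$

respectively. Write $R(x)=R(x,x)$ and $\psi(x)=1/(\pi\sqrt{R(x)})$. The global fluctuation formula is the statement

$$\lim_{N\to\infty}\operatorname{var}\sum_{j=1}^Nf(x_j)=\sigma^2(f):=\frac1{2\beta}\int_J\int_J\Big(\frac{f(x)-f(y)}{x-y}\Big)^2R(x,y)\psi(x)\psi(y)\,dx\,dy . \tag{1.2}$$

It corresponds to the smoothed two-point correlation $-R(x,y)\psi(x)\psi(y)/(\beta(x-y)^2)$, in which $V$ does not appear. The three cases go back to Dyson and Mehta [1], Beenakker [2], and Brézin and Zee [3] (see also [2]).

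Forrester [4], following his work with Jancovici [5], derived the correlation on a finite interval from the hypothesis that a log-gas at infinite density behaves as a conductor. In that setting $V$ is fixed, and the walls force the density to become infinite. If a wall is removed, added particles may instead settle further and further away. This raises the question of which fixed potentials on an unbounded interval produce an infinite density, and whether these are exactly the potentials for which (1.2) holds.

Rigorous central limit theorems for general $\beta$ begin with Johansson [6], and now extend to mesoscopic scales [7]; see [8] for recent refinements. They concern a potential $NV$ and make use of a sufficiently regular equilibrium measure. By scaling they apply to special fixed potentials such as $x^2$. At $\beta=2$, Breuer and Duits [9] work instead with the asymptotics of recurrence coefficients.

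It is also known at $\beta=2$ that weak confinement destroys the usual universality [10], with a change at $\alpha=1$ for $V=|x|^\alpha$. The local statistics of that example are analysed rigorously in [11]. At $\beta=2$ the density is expressed through the Christoffel function, so its divergence is decided by the classical moment problem [12]. We know of no earlier necessary and sufficient condition for (1.2) at any $\beta$, nor for infinite density at general $\beta$.

We assume throughout that $V$ is continuous on the open interval $J$ and independent of $N$, and that $w=e^{-\beta V}$ has finite moments of all orders. Two further terms are needed.

- $V$ is *regular* if it is locally Lipschitz on $J$ and $V'$ agrees almost everywhere with a locally Riemann integrable function. Piecewise $C^1$ suffices. Regularity imposes nothing at the ends of $J$.
- A *test function* is a real, locally absolutely continuous $f$ with $\int_J(1+x^2)f'^2dx<\infty$. When $J=\mathbf R$ we also require $f(+\infty)=f(-\infty)$.

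Let $\rho_N$ be the one-point density of (1.1), normalized to have integral $N$.

**Theorem 1.** *Let $\beta>0$.*

*(a) Suppose the polynomials are dense in $L^\beta(J,w\,dx)$. Then there are constants $\lambda_N\to\infty$ such that $\rho_N/\lambda_N\to\psi$ vaguely on $J$. If in addition $V$ is regular, then for every test function $f$ and every real $t$,*

$$\lim_{N\to\infty}E\exp\Big(t\sum_jf(x_j)-tE\sum_jf(x_j)\Big)=e^{t^2\sigma^2(f)/2}, \tag{1.3}$$

*and (1.2) holds.*

*(b) Suppose the polynomials are not dense. Then $\rho_N(x)\le C(x)w(x)$ for all $N$, where $C(x)$ is bounded on bounded sets. Moreover there is $f\in C_c^\infty(J)$ with $\sup_N\operatorname{var}\sum_jf(x_j)<\sigma^2(f)$.*

At $\beta=2$, M. Riesz's theorem [12] identifies case (a) with determinacy of the Hamburger moment problem for $w$. For the usual potentials the criterion is explicit.

**Corollary 2.** *Suppose that for large $|x|$, $V$ is a convex function of $\log|x|$ (the same function on both sides if $J=\mathbf R$). Then case (a) occurs if and only if*

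$$\int_1^\infty\frac{V(x)}{x^2}\,dx=\infty\quad(J=\mathbf R),\qquad\quad\int_1^\infty\frac{V(x)}{x^{3/2}}\,dx=\infty\quad(J=(0,\infty)). \tag{1.4}$$

In the generality of Theorem 1 there is no asymptotic description of the distant particles. Their influence is controlled by the following bound, which does not depend on the one-body weight.

**Theorem 3.** *Replace $w\,dx$ in (1.1) by any finite positive measure on $\mathbf R$ for which the normalization is finite and nonzero. Let $f$ be a test function on $\mathbf R$, let $\operatorname{Im}z>0$, and put*

$$X=\sum_{j=1}^Nf(x_j),\qquad A^2=\frac{\pi}{\operatorname{Im}z}\int_{\mathbf R}|x-z|^2f'(x)^2\,dx .$$

*Then for all $N$ and all $\beta>0$,*

$$Ee^{X-EX}\le Ee^{X}\,Ee^{-X}\le\exp\Big(\frac A2+\frac{A^2}{\pi^2\beta}\Big). \tag{1.5}$$

At $\beta=2$, a variance bound independent of the weight was obtained in [9] from the determinantal structure.

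Section 2 proves Theorem 3. The statements of Theorem 1 about the density are proved in Section 3, and (1.3) in Section 4. Section 5 proves Corollary 2 and shows that for a single smooth $V$ the alternative in Theorem 1 can depend on $\beta$.

## 2. Superposition and decimation argument

To prove Theorem 3 we superimpose two configurations and separate the result into its odd and even numbered particles. This operation is familiar from the inter-relations between the classical ensembles [13]. It preserves the product of the one-body weights and, as will be seen, lowers the energy. The latter property is an instance of discrete midpoint convexity [14].

We combine it with the discrete Prékopa–Leindler inequality of Klartag and Lehec [15]. This states that if $F_1,\dots,F_4:\mathbf Z^M\to[0,\infty)$ satisfy

$$F_1(h)F_2(h')\le F_3\Big(\Big\lfloor\frac{h+h'}2\Big\rfloor\Big)F_4\Big(\Big\lceil\frac{h+h'}2\Big\rceil\Big)\qquad\text{for all }h,h', \tag{2.1}$$

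with rounding in each coordinate, then $\sum F_1\sum F_2\le\sum F_3\sum F_4$. The passage from such an inequality to concentration follows Maurey [16].

Since $f$ is bounded and continuous, truncation and weak approximation reduce (1.5) to a measure with masses $m_i$ at finitely many points $t_1<\dots<t_M$. Encode a configuration by $h_i=\#\{j:x_j\le t_i\}$. With $h_0=0$, the admissible $h$ have $h_M=N$ and occupation numbers $n_i=h_i-h_{i-1}\in\{0,1\}$. Their weight is

$$W(h)=\prod_im_i^{n_i}\prod_{i<k}(t_k-t_i)^{\beta n_in_k},$$

and we set $W=0$ elsewhere.

For admissible $h,h'$, let $h^-$ and $h^+$ be the two rounded midpoints in (2.1). They count the even and the odd numbered particles of the superposition. They are admissible, and $n^-+n^+=n+n'$. Put $a=n-n'$ and $a^*=n^+-n^-$, so that $a_i^2=a_i^{*2}$. The masses $m_i$ cancel, and

$$G:=\log\frac{W(h^-)W(h^+)}{W(h)W(h')}=-\frac\beta4\sum_{i\ne k}(a_ia_k-a_i^*a_k^*)\log|t_i-t_k| . \tag{2.2}$$

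Let $D(x)=\sum_{t_i\le x}a_i$, and define $D^*$ likewise from $a^*$. Both have compact support, and $D^*\in\{0,1\}$ is the parity of $D$. The second distributional derivative of $-\log(|x|+\epsilon)$ is $(|x|+\epsilon)^{-2}-2\epsilon^{-1}\delta_0$. Integration by parts therefore gives

$$-\sum_{i,k}a_ia_k\log(|t_i-t_k|+\epsilon)=\frac12\iint\frac{(D(x)-D(y))^2}{(|x-y|+\epsilon)^2}\,dx\,dy .$$

Subtract the same identity for $a^*$. The terms with $i=k$ cancel, and letting $\epsilon\to0$ gives

$$G=\frac\beta8\iint\frac{(D(x)-D(y))^2-(D^*(x)-D^*(y))^2}{(x-y)^2}\,dx\,dy . \tag{2.3}$$

The numerator is nonnegative, since integers of different parity are distinct. This justifies the limit by monotone convergence, and shows that $G\ge0$.

Let $d\omega_z=\pi^{-1}\operatorname{Im}z\,|x-z|^{-2}dx$ be the Poisson probability measure. Computing the area of the triangle with vertices $x,y,z$ shows that $|x-y|\operatorname{Im}z\le|x-z||y-z|$. Hence $(x-y)^{-2}dx\,dy\ge\pi^2d\omega_z\,d\omega_z$, and (2.3) gives

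$$G\ge\frac{\pi^2\beta}4\big(\operatorname{var}_{\omega_z}D-\operatorname{var}_{\omega_z}D^*\big)\ge\frac{\pi^2\beta}4\Big(\operatorname{var}_{\omega_z}D-\frac14\Big).$$

Now $X(h)-X(h')=-\int f'D\,dx$ and $\int f'dx=0$. By the Cauchy–Schwarz inequality,

$$X(h)-X(h')\le A\,(\operatorname{var}_{\omega_z}D)^{1/2}\le\frac A2+\frac{2A}\pi\sqrt{\frac G\beta}\le c+G,\qquad c=\frac A2+\frac{A^2}{\pi^2\beta}.$$

Thus (2.1) holds with $F_1=We^X$, $F_2=We^{-X}$ and $F_3=F_4=e^{c/2}W$. This proves the second inequality in (1.5). The first is Jensen's inequality. ∎

Write $\mu=\sum_j\delta_{x_j}$, $\nu=\mu-E\mu$, $r_z(x)=1/(z-x)$ and $s(z)=\mu(r_z)$. Applying (1.5) to $\pm f/A$, and then to the real and imaginary parts of $r_z$, gives

$$E\,\nu(f)^2\le C_\beta A^2,\qquad E|s(z)-Es(z)|^2\le\frac{C_\beta}{|\operatorname{Im}z|^2}. \tag{2.4}$$

## 3. Criterion for infinite density

In this section we relate $\rho_N$ to polynomial approximation, and then determine its limiting shape. Put $\langle x\rangle=(1+x^2)^{1/2}$. For real $k$ define

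$$\|p\|_k=\Big(\int_J|p|^\beta\langle x\rangle^kw\,dx\Big)^{1/\beta},\qquad\Omega_k(z)=\sup_p\frac{|p(z)|}{\|p\|_k},$$

the supremum being over nonzero complex polynomials. Reflecting the zeros of $p$ into the closed lower half plane leaves $\|p\|_k$ unchanged. Comparison of the factors then shows

$$\Omega_k(x+iy)\le\Omega_k(x+i),\qquad|y|\le1 . \tag{3.1}$$

The following alternative belongs to the classical theory of M. Riesz and Mergelyan [12,17]. A proof is included to cover $\beta<1$.

**Lemma 4.** *If the polynomials are dense in $L^\beta(w)$, then $\Omega_k=\infty$ almost everywhere on $J$ for every $k$. Otherwise every $\Omega_k$ is locally bounded on $\mathbf C$. Density in $L^\beta(\langle x\rangle^kw)$ does not depend on $k$.*

*Proof.* Fix $k$. Suppose $\Omega_k\le C$ on a set $S\subset J$ of positive measure. Every $F$ in the closure of the polynomials then satisfies $|F|\le C\|F\|_k$ almost everywhere on $S$. The indicator of a sufficiently small subset of $S$ does not, so the polynomials are not dense.

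Suppose instead that $\Omega_k$ is not locally bounded. By (3.1) there are points $z_l\to z\notin\mathbf R$ and polynomials $p_l$ with $p_l(z_l)=1$ and $\|p_l\|_k\to0$. The polynomials $(1-p_l(x))/(z_l-x)$ converge to $r_z$. The closure of the polynomials is therefore invariant under multiplication by $r_z$, and by conjugation also under multiplication by $r_{\bar z}$. By the Stone–Weierstrass theorem it is the whole space.

It remains to show that local boundedness of $\Omega_k$ does not depend on $k$. As $\Omega_k$ decreases with $k$, it is enough to pass from $k+\beta$ to $k$. Write $p=p(i)+(x-i)q$, so that $\|q\|_{k+\beta}=\|p-p(i)\|_k$. If $\Omega_{k+\beta}$ is locally bounded, then

$$|p(z)|\le C(z)\big(\|p\|_k+|p(i)|\big)$$

with $C(z)$ locally bounded. If $\Omega_k(i)$ were infinite, Montel's theorem would give an entire function equal to $1$ at $i$ and to $0$ on $J$. So $\Omega_k(i)<\infty$, and the last inequality bounds $\Omega_k$ locally. ∎

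For a configuration of (1.1) set

$$P(z)=\prod_j(z-x_j),\qquad P_j(z)=\frac{P(z)}{z-x_j},\qquad\ell_j(z)=\frac{P_j(z)}{P_j(x_j)},\qquad n=\sum_j\langle x_j\rangle^{-2},$$

and let $n_N=En$. Given the other particles, $x_j$ has density $|P_j|^\beta w/\|P_j\|_0^\beta$. Hence

$$K_N(x):=\frac{\rho_N(x)}{w(x)}=\sum_jE\frac{|P_j(x)|^\beta}{\|P_j\|_0^\beta}.$$

Integrating first over $x_j$ in the $j$th term verifies the two identities

$$K_N(x)=E\sum_j\langle x_j\rangle^{-2}\frac{|P_j(x)|^\beta}{\|P_j\|_{-2}^\beta}, \tag{3.2}$$

$$K_N(x)\int_J\phi\,w=E\sum_j\phi(x_j)|\ell_j(x)|^\beta\qquad(\phi\ge0). \tag{3.3}$$

The first will bound the density from above, and the second from below.

**Proof of Theorem 1(b).** We have $\|P_j\|_{-2}\ge|P_j(x+i)|/\Omega_{-2}(x+i)$, and for real $y$,

$$\frac{|x-y|^2}{|x+i-y|^2}=1-\frac1{\langle x-y\rangle^2}\le\exp\Big(-\frac1{2\langle x\rangle^2\langle y\rangle^2}\Big).$$

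Substitution in (3.2) gives

$$K_N(x)\le\Omega_{-2}(x+i)^\beta\,E\Big[n\,e^{-\beta(n-1)/(4\langle x\rangle^2)}\Big]\le C_\beta\langle x\rangle^2\,\Omega_{-2}(x+i)^\beta .$$

The right side is locally bounded by Lemma 4.

Next fix a nonzero $g\ge0$ in $C_c^\infty(J)$, and take $f=g(x)\cos Lx$. Then $\operatorname{var}\mu(f)\le E\mu(g)^2$. By the density bound and (2.4), this is bounded uniformly in $N$ and $L$. On the other hand $\sigma^2(f)\to\infty$ as $L\to\infty$. ∎

For the rest of this section, and in Section 4, the polynomials are assumed dense. If $\deg p<N$, Lagrange interpolation at the particle positions gives

$$|p(x)|\le\sum_j|p(x_j)\ell_j(x)|\le n\Big(\sum_j\langle x_j\rangle^{2\beta}|p(x_j)\ell_j(x)|^\beta\Big)^{1/\beta}.$$

Divide by $n$, raise to the power $\beta$ and average. By (3.3) and Jensen's inequality $En^{-\beta}\ge n_N^{-\beta}$,

$$|p(x)|^\beta\le n_N^\beta K_N(x)\,\|p\|_{2\beta}^\beta .$$

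Since $\int_JK_N\langle x\rangle^{-2}w=n_N$, it follows that

$$n_N^{1+\beta}\ge\int_J\ \sup_{\deg p<N}\frac{|p(x)|^\beta}{\|p\|_{2\beta}^\beta}\ \langle x\rangle^{-2}w(x)\,dx\longrightarrow\infty , \tag{3.4}$$

by Lemma 4 and monotone convergence.

To describe the shape of the density, introduce

$$m(z)=\int_J\frac{\psi(y)}{z-y}\,dy=-i\operatorname{sgn}\operatorname{Im}z,\qquad-\frac1{\sqrt{-z}},\qquad\frac1{\sqrt{z^2-1}} \tag{3.5}$$

in the three cases. When $J=\mathbf R$, integrals against $\psi$ are taken symmetrically at infinity. In every case $Rm^2=-1$. Define

$$\lambda_N=|Es(i)|/|m(i)| .$$

As $\operatorname{Im}s(i)=-n$, we have $n_N\le C\lambda_N$, and so $\lambda_N\to\infty$.

**Lemma 5.** *$Es(z)/\lambda_N\to m(z)$ locally uniformly on $\mathbf C\setminus\bar J$.*

*Proof.* We show that the limiting electrostatic potential is constant on $J$, as it is for a conductor.

For $x\in J$ we have $\langle x\rangle\le C_z|z-x|$, where $C_z=1+|z-i|/\operatorname{dist}(z,J)$. Thus

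$$|s(z)-s(i)|\le C_z|z-i|\,n . \tag{3.6}$$

So the functions $Es/\lambda_N$ form a normal family. Let $m_*$ be the limit along a subsequence.

Put

$$M=\sum_j\frac{\langle x_j\rangle^\beta}{|P'(x_j)|^\beta},\qquad\Phi(z)=M|P(z)|^\beta .$$

The partial fraction expansion of $1/P$ gives $1/|P(z)|\le C_z\,nM^{1/\beta}$, that is,

$$\Phi(z)\ge(C_zn)^{-\beta}. \tag{3.7}$$

For real $x$, the inequality $|x-x_j|\le\langle x\rangle\langle x_j\rangle$ gives $\Phi(x)\le\langle x\rangle^\beta\sum_j\langle x_j\rangle^{2\beta}|\ell_j(x)|^\beta$. By (3.3), $E\Phi(x)\le C\langle x\rangle^\beta K_N(x)$ on $J$. Markov's inequality now shows that, for a suitable $C$ and with probability at least $1/3$,

$$n\le C\lambda_N,\qquad\int_J\Phi(x)\langle x\rangle^{-\beta-2}w(x)\,dx\le C\lambda_N . \tag{3.8}$$

By (2.4), $(s(z)-Es(z))/\lambda_N\to0$ in probability at each nonreal $z$. For each $N$ in the subsequence we can therefore choose one configuration satisfying (3.8), in such a way that $s/\lambda_N\to m_*$ on a countable dense set containing $i$. By (3.6) and Vitali's theorem the convergence is locally uniform.

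For these configurations let

$$U_N=(\beta\lambda_N)^{-1}\log\Phi .$$

This function is harmonic off $\bar J$, and $2\partial_zU_N=s/\lambda_N$. By (3.7), $\liminf U_N\ge0$ there.

Let $I\subset J$ be a compact interval. Since $w$ is bounded below on $I$, (3.8) and Jensen's inequality give $\int_IU_N(x)\,dx\le o(1)$. Also, for $0<\eta\le1$ and real $y$,

$$\int_I\log\Big(1+\frac{\eta^2}{(x-y)^2}\Big)dx\le C_I\,\eta\,\langle y\rangle^{-2}.$$

Summing over $y=x_j$ yields

$$\int_IU_N(x+i\eta)\,dx\le C_I\eta+o(1). \tag{3.9}$$

The gradients of $U_N$ converge, so these two bounds show that $U_N(i)$ is bounded. Along a further subsequence $U_N\to U$, where $U\ge0$ is harmonic off $\bar J$, $U(\bar z)=U(z)$, and $2\partial_zU=m_*$.

By (3.9), the measure representing $U$ in the upper half plane gives no mass to $J$. Thus $U$ extends continuously by zero to $J$. It is bounded near any finite endpoint, because $U_N(x+i\eta)$ increases with $|\eta|$.

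Map $\mathbf C\setminus\bar J$ (or its upper component) conformally onto a half plane or the exterior of a disk. The Poisson representation then shows that $U$ is a nonnegative multiple of

$$|\operatorname{Im}z|,\qquad2\operatorname{Re}\sqrt{-z},\qquad\log|z+\sqrt{z^2-1}|$$

respectively. Hence $m_*=cm$ with $c\ge0$, and $|m_*(i)|=|m(i)|$ forces $c=1$. ∎

Every $v\in C_c^\infty(\mathbf R)$ has a Helffer–Sjöstrand representation

$$v(x)=\int_{\mathbf C}\chi(z)\,r_z(x)\,d^2z,\qquad|\chi(z)|\le C|\operatorname{Im}z|^2, \tag{3.10}$$

with $\chi$ of compact support. By (3.6), $|Es(z)|\le C\lambda_N/|\operatorname{Im}z|$ on this support. Lemma 5 and dominated convergence give

$$\lambda_N^{-1}E\mu(v)\to\int_Jv\psi . \tag{3.11}$$

This is the first assertion of Theorem 1(a).

## 4. Global fluctuation formula

We now take $V$ regular and derive (1.3). The method is the loop equation, as in [6]. It is used only for displacements of compact support, so that $V$ enters only locally.

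Let $v\in C_c^\infty(J)$. Change variables $x_j\mapsto x_j+\epsilon v(x_j)$ in (1.1) and differentiate at $\epsilon=0$. For smooth $F$ which is bounded together with its first derivatives, this gives

$$E\Big[FT+\sum_jv(x_j)\partial_jF\Big]=0, \tag{4.1}$$

where

$$T=\mu(b)+\frac\beta2\iint\frac{v(x)-v(y)}{x-y}\,d\mu(x)\,d\mu(y),\qquad b=\Big(1-\frac\beta2\Big)v'-\beta V'v .$$

In particular $ET=0$. We evaluate $(T-ET)/\lambda_N$ up to terms tending to zero in $L^1$.

The function $b$ is Riemann integrable. So there are $b_-\le b\le b_+$ in $C_c^\infty(J)$ with $\int(b_+-b_-)\psi$ arbitrarily small. We have

$$E|\nu(b)|\le E|\nu(b_-)|+2E\mu(b_+-b_-),$$

and hence $E|\nu(b)|=o(\lambda_N)$ by (2.4) and (3.11).

By (3.10), the double integral in $T$ equals $\int\chi(z)s(z)^2d^2z$. With $\xi=s-Es$,

$$s^2-Es^2=2\xi\,Es+\xi^2-E\xi^2 .$$

By (2.4) the last two terms contribute $O(1)$ in $L^1$. In the first term, (2.4), Lemma 5 and dominated convergence allow $Es/\lambda_N$ to be replaced by $m$.

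The boundary values of $m$ on $J$ are imaginary, so $\mathcal P\!\int\psi(y)(x-y)^{-1}dy=0$ there, where $\mathcal P$ denotes the principal value. Thus for $x\in J$,

$$\int\chi(z)m(z)r_z(x)\,d^2z=\int_J\frac{v(x)-v(y)}{x-y}\psi(y)\,dy=-g_u(x),$$

where

$$u=v\psi,\qquad g_u(x)=\mathcal P\!\int_J\frac{u(y)}{x-y}\,dy .$$

Altogether $T/\lambda_N=-\beta\nu(g_u)+o(1)$ in $L^1$.

Let $f$ be a real-valued finite linear combination of the functions $r_\zeta$, $\zeta\notin\mathbf R$, and choose $F=e^{it\nu(f)}$. Then $\sum_jv(x_j)\partial_jF=itF\mu(vf')$. By (2.4) and (3.11), $\mu(vf')/\lambda_N\to\int uf'$ in $L^1$. Hence (4.1) becomes the linear response relation

$$\beta\,E[F\nu(g_u)]=it\Big(\int_Juf'\Big)EF+o(1). \tag{4.2}$$

It holds for every $u\in C_c^\infty(J)$, uniformly for bounded $t$.

We need (4.2) for

$$u(y)=\frac{R(y)\psi(y)}{z-y}=\frac{\sqrt{R(y)}}{\pi(z-y)},\qquad z\notin\mathbf R, \tag{4.3}$$

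which does not have compact support. A smooth dyadic partition of unity at each end of $J$ gives $u=\sum_lu_l$. Here $u_l\in C_c^\infty(J)$ is supported in an interval of centre $c_l$ and length $d_l$, and

$$|u_l^{(k)}|\le a_ld_l^{-k}\quad(k=0,1,2),\qquad a_l=C\min(d_l,1/d_l)^{1/2},\qquad\sum_la_l<\infty .$$

By scaling, for all real $x$,

$$|g_{u_l}(x)|\le Ca_l,\qquad|g_{u_l}'(x)|\le\frac{Ca_ld_l}{(x-c_l)^2+d_l^2},$$

and $g_{u_l}(\pm\infty)=0$. Apply (2.4) with the point $c_l+id_l$ in the definition of $A$. This gives $E|\nu(g_{u_l})|\le Ca_l$, uniformly in $N$. Also $|\int u_lf'|\le a_l\int|f'|$. So (4.2) may be summed over $l$, and it holds for (4.3).

Let $\kappa$ be the coefficient of $y^2$ in $R(y)$. It is nonzero only for $J=(-1,1)$, where $\int\psi=1$. The expansion

$$\frac{R(y)}{(z-y)(x-y)}=\kappa+\frac1{z-x}\Big(\frac{R(x)}{x-y}-\frac{R(z)}{z-y}\Big) \tag{4.4}$$

and the relation $Rm^2=-1$ show that $g_u=\kappa+r_z/m(z)$ on $J$. Since $\nu$ annihilates constants, (4.2) reads

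$$E[F\nu(r_z)]=it\,\frac{m(z)}\beta\Big(\int_Juf'\Big)EF+o(1). \tag{4.5}$$

It remains to identify the coefficient. Put $x=\zeta$ in (4.4), integrate against $\psi$ and differentiate in $\zeta$. Using $(Rm)'=\frac12R'm$ and $R(z,\zeta)=R(\zeta)+\frac12R'(\zeta)(z-\zeta)$, we find

$$\frac{m(z)}\beta\int_Ju\,r_\zeta'=-\frac{1+R(z,\zeta)m(z)m(\zeta)}{\beta(z-\zeta)^2}, \tag{4.6}$$

with the value at $z=\zeta$ defined by continuity.

On the other hand, the bilinear form associated with (1.2) satisfies

$$\sigma(r_z,r_\zeta)=\frac1{2\beta}\int_J\int_J\frac{R(x,y)\psi(x)\psi(y)\,dx\,dy}{(z-x)(\zeta-x)(z-y)(\zeta-y)} .$$

The function $R(x,y)$ is affine in each variable, and for affine $\phi$,

$$\int_J\frac{\phi(x)\psi(x)\,dx}{(z-x)(\zeta-x)}=\frac{\phi(z)m(z)-\phi(\zeta)m(\zeta)}{\zeta-z}.$$

Two applications of this formula show that $\sigma(r_z,r_\zeta)$ also equals the right side of (4.6).

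Taking linear combinations in (4.5), the characteristic function $\varphi_N(t)=Ee^{it\nu(f)}$ therefore obeys

$$\varphi_N'(t)=-t\sigma^2(f)\varphi_N(t)+o(1).$$

So $\nu(f)$ converges in law to the centred Gaussian of variance $\sigma^2(f)$. By (1.5) the moments converge as well.

Finally, any test function on $J$ extends to one on $\mathbf R$. With $z=i$ and $x=\tan(\theta/2)$ we have $A^2=2\pi\int(df/d\theta)^2d\theta$. Trigonometric polynomials in $\theta$ are dense in this seminorm. They are combinations of constants and powers of $r_{\pm i}$, and these powers are limits of difference quotients of $r_\zeta$ in $\zeta$. The functions already treated are therefore dense modulo constants.

For them, (2.4) gives $\sigma^2(f)\le C_\beta A^2$, and Fatou's lemma extends this bound to all test functions. Together with (2.4), it carries the Gaussian limit over to every test function. The uniform exponential bound (1.5) then gives (1.3) and (1.2). This completes the proof of Theorem 1. ∎

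## 5. Examples of confining potentials

**Proof of Corollary 2.** Suppose first that $J=\mathbf R$ and the integral in (1.4) converges. For $z=x+i$, subharmonicity and Jensen's inequality give

$$\beta\log|p(z)|\le\int\log(|p|^\beta w)\,d\omega_z+\beta\int V\,d\omega_z\le\log\|p\|_0^\beta+C(x).$$

By (3.1), $\Omega_0$ is finite on $\mathbf R$, so case (b) holds by Lemma 4. On the half line, apply the same argument to $p(1+t^2)$ with the weight $|t|\,w(1+t^2)$, $t\in\mathbf R$. It shows that $\Omega_0$ is finite on $(1,\infty)$.

For the converse we use the theorem of Izumi and Kawata, and Carleson (see [17]). Let $V_0$ be even, continuous and convex in $\log|x|$, with $V_0/\log|x|\to\infty$ and $\int_1^\infty V_0\,x^{-2}dx=\infty$. The theorem states that every $F\in C_c(\mathbf R)$ can be approximated by polynomials in the norm $\sup|F|e^{-V_0}$.

Take $V_0(x)=V(\max(|x|,L))$ with $L$ large. The growth condition follows from convexity and the finiteness of the moments. On the half line apply the theorem to $V_0(t^2)$ and $F(t^2)$, and keep the even parts of the polynomials. In both cases

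$$\|F-p\|_{-2}\le C\sup_J|F-p|e^{-V_0}.$$

So the polynomials are dense in $L^\beta(\langle x\rangle^{-2}w)$, and by Lemma 4 in $L^\beta(w)$. ∎

Thus, for every $\beta$, formula (1.2) holds for $V=|x|^\alpha$ on the line exactly when $\alpha\ge1$. It holds for $|x|/\log(e+|x|)$ and fails for $|x|/\log^2(e+|x|)$. On the half line it holds for $x^\alpha$ exactly when $\alpha\ge\frac12$. It fails for $c\log^2(1+x)$ at each fixed $c>0$, a type of confinement used in models of disordered conductors [10].

In these examples the temperature plays no role. In general, for $\beta'>\beta$ and $k$ large, Hölder's inequality gives

$$\|pe^{-V}\|_{L^\beta(dx)}\le C\,\|\langle x\rangle^kpe^{-V}\|_{L^{\beta'}(dx)} .$$

Suppose the moments are finite for every $\beta$. Then by Lemma 4, case (b) at $\beta$ implies case (b) at $\beta'$. Hence there is a critical value $\beta_c\in[0,\infty]$, with case (a) for $\beta<\beta_c$ and case (b) for $\beta>\beta_c$.

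**Proposition 6.** *Every $\beta_c\in[1,\infty)$ is the critical value of some smooth potential on $(0,\infty)$.*

*Proof.* The potential will have a sequence of narrow wells. Put $a=1-1/\beta_c$ and

$$I_k=[4^k-2^{-k^2},\,4^k+2^{-k^2}],\qquad W_0=\sum_{k\ge1}2^{-ak^2}\mathbf 1_{I_k}.$$

Fix $\beta<\beta_c$ and $L>0$, and write $\|p\|_*=\|p\,(W_0+\mathbf 1_{(0,L)})\|_{L^\beta(dx)}$. We first claim that

$$\Omega_*:=\sup_p|p(-1)|/\|p\|_*=\infty .$$

Choose $k_0\ge1$ with $4^{k_0}>L$, and let $B_M(x)=\prod_{k=k_0}^M(1-4^{-k}x)$. Then $|B_M|\le1$ on $(0,4^{k_0}]$. On $I_k$ with $k\ge k_0$ we have $|B_M|\le2^{k^2}$, and the $k$th factor makes $|B_\infty|\le1$. Since $a+1/\beta>1$, dominated convergence gives

$$\|pB_M\|_*\to\|pB_\infty\|_*\le\|p\|_*$$

for each polynomial $p$. Hence $\Omega_*\ge B_\infty(-1)\,\Omega_*$. As $B_\infty(-1)>1$, the claim follows.

Let $\beta_l$ be a sequence in which every rational number in $(0,\beta_c)$ occurs infinitely often. By the claim there are polynomials $p_l$ with

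$$p_l(-1)=1,\qquad\int|p_l|^{\beta_l}(W_0+\mathbf 1_{(0,l)})^{\beta_l}dx\le1/l .$$

Choose a smooth $W_1$ with $0<W_1\le e^{-x}$ and $|p_lW_1|^{\beta_l}\le e^{-x}/l$ for $x\ge l$. This is possible because only finitely many of these conditions apply on any bounded set. Choose also a smooth $W_2$ with $0\le W_2\le W_0$, equal to $W_0$ on the middle half of each $I_k$. Define $V$ by

$$e^{-V}=W_1+W_2 .$$

All moments are finite for every $\beta$, since $a\ge0$. The polynomials $p_l$ show that $\Omega_0(-1)=\infty$ for rational $\beta<\beta_c$. So case (a) holds for all $\beta<\beta_c$.

Now let $\beta>\beta_c$. For any polynomial $p$ there are points $y_k\in I_k$ with $|p(y_k)|\le2^{(a+1/\beta)k^2}\|p\|_0$. Interpolate $p$ at $y_1,\dots,y_M$, where $M>\deg p$. Uniformly in $M$ and in the choice of points,

$$\prod_{l\ne k}|1-z/y_l|\le C(z),\qquad\prod_{l\ne k}|1-y_k/y_l|\ge c\,2^{k(k-1)} .$$

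Therefore

$$|p(z)|\le C(z)\,\|p\|_0\sum_k2^{(a+1/\beta-1)k^2+k}.$$

The series converges because $a+1/\beta<1$. Thus $\Omega_0$ is finite everywhere, and case (b) holds. ∎

Remark: With $\beta_c=3$ we obtain one smooth potential for which the real symmetric and Hermitian ensembles reach infinite density and obey (1.2), while the quaternion ensemble does neither.
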